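# Inductive Matrix Completion in Nearly Linear Time from Nearly Optimal Samples via Multi-Phase Spectral Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inductive matrix completion asks for a rank-$r$ matrix of ambient dimension $d$ whose row and column spaces lie in the spans of $n$ known features. We give a linearly convergent non-convex algorithm whose cost per digit of accuracy is, up to logarithmic factors, that of one gradient evaluation. For bounded incoherence it needs $O(rn\log n\cdot\log(2\min\{\kappa,n\}))$ entries, where $\kappa$ is the condition number. This is optimal for bounded $\kappa$, and within a factor $\log n$ of optimal for every $\kappa$. The running time is $\widetilde O(r^2n^2\log(1/\epsilon))$, whatever $d$ and $\kappa$ are. Earlier linear-rate guarantees with sample size linear in $n$ need at least order $\kappa^2r^2n$ entries and solve convex programs with $d$ constraints.

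## 1 Introduction

In recommendation, multi-label learning and gene-disease prediction, the rows and columns of a partially observed matrix often come with features (Xu et al., 2013; Natarajan and Dhillon, 2014). Inductive matrix completion models such a matrix as $L^*=X_LM^*X_R^\top$. The feature matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ are known, and the unknown $M^*$ has rank $r$. Write $d=\max\{d_1,d_2\}$ and $n=\max\{n_1,n_2\}$. The model has $O(rn)$ parameters, so one hopes that neither the sample size nor the running time depends on $d$.

Zhang, Du and Gu (2018) were the first to combine linear convergence with a sample size linear in $n$. Let $\mu_0$ and $\mu_1$ be the incoherence parameters of $L^*$ and of the features. Their main theorem (Theorem 5.5) asks for order
$$\max\{\mu_1n,\mu_0r\kappa\}\,\mu_0r^2\kappa^2\log n\log d$$
entries. Their algorithm keeps its iterates incoherent by solving quadratically constrained quadratic programs (QCQPs). Even for bounded $\kappa,\mu_0,\mu_1$, its time bound is $\widetilde O(r^3n^2d^{3/2}+r^3n^2\log(1/\epsilon))$. Yang and Ma (2026), who also treat noise, need order $\kappa^2\mu_0^2r^2\mu_1n\log d$ entries and a projection of the same kind in every iteration. This leaves the following question.

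**Can nearly optimal sample complexity be achieved at the cost of polylogarithmically many gradient evaluations, for every rank and condition number?**

We show that it can. With probability $1-\delta$, our algorithm converges to $L^*$ from
$$O\big(\mu_0\mu_1rn\,\log(2\min\{\kappa,\mu_1n\})\,\log(2\mu_1n/\delta)\big)$$
entries, under the assumptions of Zhang et al. (2018). Each iteration halves the error bound, and no QCQP is solved. By *nearly linear time* we mean $r$ times the size of the data read, up to logarithmic factors. This is also the cost of directly checking a proposed factorization against the observations.

### 1.1 Main Challenges and Technical Insights

An analysis that starts from a Frobenius-norm ball loses a factor $r$ in the sample size. We instead contract the spectral norm of the error, together with its rows, columns and entries. This requires incoherent estimates of the singular vectors. With features, the rows of $X_RV$ cannot be changed one at a time without leaving the feature span, which is why earlier methods solve QCQPs.

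Our first observation is that bounded vectors are needed only as multipliers inside a gradient estimate, and there they need not be linear in the features. Changing them creates a bias equal to the current error times a small matrix, and such a bias inherits the row bounds of the error. The change must be small in *spectral* norm, whereas rescaling long rows is a projection in Frobenius norm. We construct a suitable change by a fast procedure that we call spectral trimming.

Each halving of the error uses fresh samples, so the sample size would grow without bound with $\kappa$. Our second observation removes this growth. After adding Gaussian noise whose entries exceed the current error, an iterate has nearly the law of $M^*$ plus the same noise. That law does not depend on the data, so old samples can be used as if they were fresh. Removing the noise takes only $O(\log(2\mu_1n))$ halvings.

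Finally, once all singular directions have been found, we freeze the tangent space and clip the iterates in spectral norm. A contraction in expectation then holds at every reachable point, so the batches need no logarithmic oversampling. This gives the optimal sample size for bounded $\kappa$.

### 1.2 Organization and Notation

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 present the algorithm and its guarantees, and Section 6 concludes. The proofs are in the appendices.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. For linear maps on matrices, $\|\cdot\|$ is the norm induced by $\|\cdot\|_F$, and $\mathcal I$ is the identity. If $U$ has orthonormal columns, $P_U=UU^\top$ and $P_U^\perp=\mathrm I-P_U$. For $M$ with compact SVD $U\Sigma V^\top$, the normal and tangent projections are
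$$\mathcal P_M^\perp H=P_U^\perp HP_V^\perp,\qquad \mathcal P_M=\mathcal I-\mathcal P_M^\perp .$$
$\mathrm{SVD}_r$ is a best rank-$r$ approximation, and $\mathrm{clip}_\tau$ replaces each singular value $\sigma$ by $\min\{\sigma,\tau\}$. The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of logarithms.

## 2 Related Work

### 2.1 Low-Rank Matrix Completion

Without features, Candès and Recht (2009) proved exact recovery by nuclear norm minimization, and Candès and Tao (2010) showed that order $\mu_0rd\log d$ entries are necessary. Chen (2015) came within a logarithm of this bound by tracking row, column and entry norms. Hariri (2026a) and Yan et al. (2026) attained it.

Among fast methods, Hardt and Wootters (2014) and Jain and Netrapalli (2015) reduced the dependence on $\kappa$ by working through the spectrum in stages. Kelner et al. (2023) took verification time as the computational benchmark. Cai, Lu and You (2026) reached $O(\mu_0rd\log d\log(2\mu_0r\kappa))$ entries by contracting a row-sensitive error with one fresh batch per scale, and our Phase 1 follows that outline. Hariri (2026b) reached $O(\mu_0rd\log d)$ entries in nearly linear time for every $\kappa$. These theorems concern identity features. In that special case Hariri's result is stronger than ours.

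### 2.2 Matrix Completion with Side Information

The theory of the inductive model begins with Jain and Dhillon (2013) and Xu et al. (2013). Convex relaxation needs $O(\mu_0\mu_1rn\log(\mu_1n)\log d)$ entries (Chen, 2015). Zilber and Nadler (2022) analyze the landscape and a Gauss–Newton method with order $n^2\log n$ entries. The closest works are Zhang et al. (2018), whose three-phase design we adopt, and Yang and Ma (2026). The latter point out that the mismatch between entries and features obstructs the usual leave-one-out arguments. Table 1 compares the guarantees.

Table 1: Guarantees for square problems with $\mu_0,\mu_1=O(1)$. Our row has failure probability $1/n$. For failure probability $1/d$, its factor $\log n$ becomes $\log d$.

| Method | Order of sample size | Computation |
|---|---|---|
| Xu et al. (2013); Chen (2015) | $rn\log n\log d$ | nuclear norm minimization |
| Zhang et al. (2018) | $\kappa^2r^2\max\{n,r\kappa\}\log n\log d$ | $O(r\kappa\log n)$ QCQPs, then $O(\kappa\log\frac1\epsilon)$ gradients |
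| Yang and Ma (2026) | $\kappa^2r^2n\log d$ | $O(\kappa^2r^2\log\frac1\epsilon)$ QCQPs and gradients |
| **This paper** | $rn\log n\log(2\min\{\kappa,n\})$ | cost of $\widetilde O(\log\frac1\epsilon)$ gradients |

## 3 Problem Setup and Preliminaries

The matrices $X_L$ and $X_R$ have orthonormal columns. Let $M^*=U^*\Sigma^*V^{*\top}$ be a compact SVD, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$, and let $\kappa=\sigma_1^*/\sigma_r^*$. Each entry of $L^*=X_LM^*X_R^\top$ is revealed independently with probability $p$, and $\Omega$ is the set of revealed positions.

**Assumption 3.1.** $\|X_LU^*\|_{2,\infty}^2\le\mu_0r/d_1$ and $\|X_RV^*\|_{2,\infty}^2\le\mu_0r/d_2$.

**Assumption 3.2.** $\|X_L\|_{2,\infty}^2\le\mu_1n_1/d_1$ and $\|X_R\|_{2,\infty}^2\le\mu_1n_2/d_2$.

Put $N=\mu_1n$ and $K=\min\{\mu_0r,N\}$, so that $r\le K\le N$ and $n\le N$. For a uniform position $(i,j)$, let $a$ be $\sqrt{d_1}$ times row $i$ of $X_L$, and let $b$ be $\sqrt{d_2}$ times row $j$ of $X_R$. The column vectors $a$ and $b$ are independent, and
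$$\mathbb Eaa^\top=\mathrm I,\quad \mathbb Ebb^\top=\mathrm I,\quad \|a\|_2^2,\|b\|_2^2\le N,\quad \|U^{*\top}a\|_2^2,\|V^{*\top}b\|_2^2\le K.\tag{3.1}$$
The rescaled entry at this position is $y=\sqrt{d_1d_2}\,L^*_{ij}=a^\top M^*b$.

Lemma C.1 converts $\Omega$ into independent copies $(a_k,b_k,y_k)$ of $(a,b,y)$. For a batch $I$ of copies, define
$$\mathcal R_IH=\frac1{|I|}\sum_{k\in I}(a_k^\top Hb_k)\,a_kb_k^\top,\qquad \|H\|_I^2=\langle H,\mathcal R_IH\rangle .$$
For any known $M$, the data determine $\mathcal R_I(M^*-M)$ and $\|M^*-M\|_I$.

We count real arithmetic operations and random draws, assume random access to the input, and charge $O(k^3)$ for the SVD of a $k\times k$ matrix. With $m$ samples and dense features, evaluating the gradient of the factored squared loss costs order
$$\mathsf G=\big(m+n\min\{m,d\}\big)\,r\le 2mnr .$$

## 4 The Proposed Algorithm

The algorithm is given $r,\mu_0,\mu_1$, a failure probability $\delta$, and a bound $\bar\kappa\in[\kappa,\infty]$. Set
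$$\theta=\tfrac1{2000},\quad \Lambda=10^3N^2,\quad q=\lceil C_0\log(2N/\delta)\rceil,\quad m_0=\lceil C_1qKN\rceil,\quad m_1=\lceil C_1KN\rceil .$$
Here $C_1$ is a large universal constant. The constant $C_0$ is then taken large enough that, in particular, $e^q\ge\max\{m_0,\Lambda^4\}$. Let $J=\lceil\log_2(300\bar\kappa)\rceil$ if $\bar\kappa\le N$, and $J=\lceil2\log_2\Lambda\rceil$ otherwise.

We use disjoint batches $I_0,I_1,I_1',\dots,I_J,I_J'$ of size $m_0$ and $I_1'',\dots,I_q''$ of size $m_1$. The total number of samples is $m=(2J+1)m_0+qm_1$. Low-rank matrices are stored in factored form. $\mathrm{LowRank}(Y)$ is the randomized rank-$r$ approximation of Lemma C.2.

**Trim**$(z_1,\dots,z_{m_0})$ takes vectors of a common dimension at most $r$. Set $\beta=5\theta$, $w=2(1+\lceil\log_2r\rceil)^2$ and $R=\lceil w\log(2r)/\beta^2\rceil$. For $j=1,\dots,R$:

1. Express the vectors in an orthonormal eigenbasis of $D_1+\dots+D_{j-1}$, ordered by decreasing eigenvalue.
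2. Obtain $z_k^{(j)}$ from $z_k$ by keeping the longest initial segment of coordinates that has norm at most $2\sqrt K$, and zeroing the rest.
3. In the original coordinates, set $D_j=m_0^{-1}\sum_k(z_k-z_k^{(j)})(z_k-z_k^{(j)})^\top$.

Return the averages $\tilde z_k=R^{-1}\sum_jz_k^{(j)}$.

Thus directions that were cut heavily in earlier rounds are protected in later ones. The analysis combines the matrix multiplicative weights potential (Arora and Kale, 2007) with the dyadic argument of Rademacher and Menshov.

**Halve**$(M,\tau;I,I')$ takes an estimate $M$ and a bound $\tau$ on its error.

1. Compute $\widehat Y=\mathrm{LowRank}(M+\mathcal R_I(M^*-M))$. Let $\widehat U\widehat\Sigma\widehat V^\top$ be the part of its SVD with singular values at least $\theta\tau$.
2. Compute $(\tilde u_k)=\mathrm{Trim}((\widehat U^\top a_k)_{k\in I'})$ and $(\tilde v_k)=\mathrm{Trim}((\widehat V^\top b_k)_{k\in I'})$.
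3. With residuals $\rho_k=y_k-a_k^\top Mb_k$, form
$$B=M\widehat V+\frac1{m_0}\sum_{k\in I'}\rho_ka_k\tilde v_k^\top,\qquad A=M^\top\widehat U+\frac1{m_0}\sum_{k\in I'}\rho_kb_k\tilde u_k^\top .\tag{4.1}$$
4. Return $B\widehat\Sigma^{-1}A^\top$, which is $0$ if no singular value was kept.

The last step is a generalized Nyström formula (see Nakatsukasa, 2020). We write $\mathrm{Descend}(M,\tau)$ for the result of the updates $M\leftarrow\mathrm{Halve}(M,2^{1-j}\tau;I_j,I_j')$ for $j=1,\dots,J$.

**Restart**$(M,\epsilon)$ makes $8q$ runs. Each run draws a new standard Gaussian matrix $\Gamma$ and computes
$$\mathrm{Descend}\big(\mathrm{LowRank}(M+10\epsilon\Gamma),\ \Lambda\epsilon\big).$$
Restart returns an output that is within Frobenius distance $\epsilon/3$ of more than half of the outputs, or any output if none qualifies.

All runs in all calls use the same batches. Reusing randomness after a perturbation goes back to Saks and Zhou (1999); see also Dwork et al. (2015) and Hoza and Klivans (2018). The selection rule is that of Nemirovski and Yudin (1983).

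**Algorithm 1** (Multi-phase spectral trimming)

Set $\tau_0=2\|\mathrm{LowRank}(\mathcal R_{I_0}M^*)\|_2$. If $\bar\kappa>N$, go directly to Phase 3 with $M_0=0$ and $\epsilon_0=\sqrt r\,\tau_0$.

*Phase 1: Halving.* Set $\bar M=\mathrm{Descend}(0,\tau_0)$ and $\bar\tau=2^{-J}\tau_0$.

*Phase 2: Minibatch descent.* Start from $M^{(0)}=\bar M$. For $s=1,\dots,q$, set
$$Z_s=M^{(s-1)}+\mathcal P_{\bar M}\mathcal R_{I_s''}(M^*-M^{(s-1)}),\qquad M^{(s)}=\mathrm{SVD}_r\big(\bar M+\mathrm{clip}_{\bar\tau}(Z_s-\bar M)\big).$$
Then set $M_0=M^{(q)}$ and $\epsilon_0=\bar\tau/\Lambda$.

*Phase 3: Descent with restarts.* For $t=0,1,\dots$, with $\epsilon_t=2^{-t}\epsilon_0$:

1. Let $M^\flat$ be the part of the SVD of $M_t$ with singular values at least $\Lambda\epsilon_t$.
2. Set $M'=M^\flat+\mathcal P_{M^\flat}\mathcal R_{I_0}(M^*-M^\flat)$.
3. If $\|M'-M^\flat\|_F\le4\epsilon_t$ and $\|M^*-M'\|_{I_0}\le\epsilon_t/4$, accept $M_{t+1}=M'$. Otherwise set $M_{t+1}=\mathrm{Restart}(M_t,\epsilon_t)$.

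The tangent steps are variants of Riemannian gradient descent (Wei et al., 2016).

## 5 Main Theory

We measure progress in Phase 1 by moments of the rows, columns and entries of the error. Using moments in place of maxima keeps $d$ out of the bounds.

**Definition 5.1.** For $W$ with $n_1$ rows, let
$$\|W\|_L=\max\big\{\|W\|_2,\ K^{-1/2}(\mathbb E\|W^\top a\|_2^q)^{1/q}\big\}.$$
For matrices with $n_2$ rows, define $\|\cdot\|_R$ in the same way using $b$. For $E\in\mathbb R^{n_1\times n_2}$, let
$$\|E\|_{\rm mix}=\max\big\{\|E\|_L,\ \|E^\top\|_R,\ K^{-1}(\mathbb E|a^\top Eb|^q)^{1/q}\big\}.$$
These expectations are over $(a,b)$ only.

The next three theorems treat the phases in turn. Assumptions 3.1 and 3.2 are in force throughout.

**Theorem 5.2** (Halving). Fix $M$ and $\tau>0$ with $\|M^*-M\|_{\rm mix}\le\tau$. Let $I,I'$ be independent batches of size $m_0$. Then $M^+=\mathrm{Halve}(M,\tau;I,I')$ has rank at most $r$, and with probability at least $1-10e^{-q}$,
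$$\|M^*-M^+\|_{\rm mix}\le\tau/2 .$$

This statement needs no spectral gap and no relation between $\tau$ and $\sigma_r^*$.

**Theorem 5.3** (Minibatch descent). Fix $\bar M$ of rank at most $r$ with $\|M^*-\bar M\|_{\rm mix}\le\bar\tau\le\sigma_r^*/100$. The iterates of Phase 2 satisfy
$$\mathbb E\|M^{(s)}-M^*\|_F^2\le2r\bar\tau^2\,100^{-s}.$$

Phase 3 relies on the event
$$\|\mathcal P_{M^*}(\mathcal R_{I_0}-\mathcal I)\mathcal P_{M^*}\|\le\theta^2 .\tag{5.1}$$

**Theorem 5.4** (Descent with restarts). Fix $I_0$ satisfying (5.1), and fix $M_0,\epsilon_0$ with $\|M_0-M^*\|_F\le\epsilon_0$.

(a) If $\sigma_r^*>2\Lambda\epsilon_0$, then Restart is never called, and $\|M_t-M^*\|_F\le2^{-t}\epsilon_0$ for all $t$.

(b) If $J\ge2\log_2\Lambda$, then with probability at least $1-CrJ^2e^{-q}$, the same error bound holds for all $t$ and Restart is called at most $r(J+2)$ times.

Together these theorems give the main result.

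**Theorem 5.5.** Let Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$ and $\bar\kappa\in[\kappa,\infty]$. There is a universal constant $C$ such that, if
$$pd_1d_2\ge C\mu_0\mu_1rn\,\log(2\min\{\bar\kappa,\mu_1n\})\,\log(2\mu_1n/\delta),\tag{5.2}$$
then the following holds with probability at least $1-\delta$. For every $t\ge0$, Algorithm 1 satisfies
$$\|X_LM_tX_R^\top-L^*\|_F=\|M_t-M^*\|_F\le3\sqrt r\,2^{-t}\sigma_1^*,$$
and it computes $M_t$ in $O(q^5(t+1)\,\mathsf G)$ operations, where $q=O(\log(2\mu_1n/\delta))$. If $\bar\kappa\le\mu_1n$, the count is $O((q^4+t)\,\mathsf G)$.

Take $\bar\kappa=\kappa$ and $\delta=1/d$. Up to constants, (5.2) is then smaller than the requirement of Zhang et al. (2018) by a factor of at least $r\kappa^2\log n/\log(2\kappa)$. For square problems, it is smaller than that of Yang and Ma (2026) by a factor of at least $\mu_0r\kappa^2/\log(2\kappa)$. The value of $\kappa$ need not be known, since one can use the largest $\bar\kappa$ that (5.2) allows.

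**Remark 5.6** (Running time). Relative error $\epsilon$ is reached in $\widetilde O(\mathsf G\log(1/\epsilon))$ operations, which is at most $\widetilde O(\mu_0\mu_1r^2n^2\log(1/\epsilon))$. The hidden factors involve neither $d$ nor $\kappa$.

**Remark 5.7** (Optimality). Let $X_L=X_R$ be the first $n$ columns of the $d\times d$ identity, so that $\mu_1=d/n$. If $M^*$ has standard incoherence $\mu$, then $\mu_0=\mu\mu_1$. For $r\le n/4$ and $\mu\le n/r$, completing $M^*$ requires $p$ of order $\min\{1,\mu r\log n/n\}$ in the worst case, even when $\kappa=1$ (Candès and Tao, 2010; Hariri, 2026a, Theorem D.1). This amounts to order $\min\{d^2,\mu_0\mu_1rn\log n\}$ entries. When $\mu_1$ and $1/\delta$ are polynomial in $n$, (5.2) matches this bound for bounded $\kappa$. For arbitrary $\kappa$ it is larger by a factor $O(\log n)$.

## 6 Conclusions and Future Work

We have shown that inductive matrix completion can be solved in nearly linear time from a number of entries that is linear in both the rank and the number of features, up to logarithms. We have not removed the factor $\log(2\min\{\kappa,\mu_1n\})$, and doing so at the same running time remains open. The constants are large, the analysis assumes exact arithmetic, and we report no experiments. It would be useful to know how much trimming is needed in practice.

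## References

- Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. STOC.
- Cai, J.-F., Lu, X. and You, J. (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- Candès, E. and Recht, B. (2009). Exact matrix completion via convex optimization. Found. Comput. Math.
- Candès, E. and Tao, T. (2010). The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inf. Theory.
- Chen, R., Gittens, A. and Tropp, J. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. Inf. Inference.
- Chen, Y. (2015). Incoherence-optimal matrix completion. IEEE Trans. Inf. Theory.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. STOC.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. SIAM Review.
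- Hardt, M. and Wootters, M. (2014). Fast matrix completion without the condition number. COLT.
- Hariri, E. (2026a). Optimal matrix completion. arXiv:2611.40571.
- Hariri, E. (2026b). Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
- Hoza, W. and Klivans, A. (2018). Preserving randomness for adaptive algorithms. RANDOM.
- Jain, P. and Dhillon, I. (2013). Provable inductive matrix completion. arXiv:1306.0626.
- Jain, P. and Netrapalli, P. (2015). Fast exact matrix completion with finite samples. COLT.
- Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.
- Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv preprint.
- Natarajan, N. and Dhillon, I. (2014). Inductive matrix completion for predicting gene-disease associations. Bioinformatics.
- Nemirovski, A. and Yudin, D. (1983). Problem Complexity and Method Efficiency in Optimization. Wiley.
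- Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci.
- Wei, K., Cai, J.-F., Chan, T. and Leung, S. (2016). Guarantees of Riemannian optimization for low rank matrix completion. arXiv:1603.06610.
- Xu, M., Jin, R. and Zhou, Z.-H. (2013). Speedup matrix completion with side information. NIPS.
- Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X. and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- Yang, Y. and Ma, C. (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
- Zhang, X., Du, S. and Gu, Q. (2018). Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. arXiv:1803.01233.
- Zilber, P. and Nadler, B. (2022). Inductive matrix completion: no bad local minima and a fast algorithm. arXiv:2201.13052.

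## A Proofs of the Main Results

We first record three properties of the norms in Definition 5.1. Independence of $a$ and $b$ gives
$$\|WD\|_L\le\|W\|_L\|D\|_2,\qquad \|WDZ^\top\|_{\rm mix}\le\|W\|_L\|D\|_2\|Z\|_R .\tag{A.1}$$
By (3.1),
$$\|U^*D\|_L=\|D\|_2,\qquad\|V^*D\|_R=\|D\|_2,\qquad\|U^*DV^{*\top}\|_{\rm mix}=\|D\|_2 .\tag{A.2}$$
For a unit vector $x$, the weight $\langle x,a\rangle^2$ has mean one and is at most $N$. Jensen's inequality under this weight gives $\mathbb E[f^2\langle x,a\rangle^2]\le(N\,\mathbb Ef^q)^{2/q}$ for every function $f\ge0$. Since $N^{2/q}\le2$,
$$\mathbb E\big[\|W^\top a\|_2^2\,aa^\top\big]\preceq2K\|W\|_L^2\,\mathrm I .\tag{A.3}$$
The same statements hold with left and right exchanged.

### A.1 Proof of Theorem 5.2

We use three lemmas, proved in Sections B.1–B.3.

**Lemma A.1** (Concentration). Let $I$ be a batch of size $m_0$ and let $E$ be fixed. Each of the following holds with probability at least $1-e^{-q}$:

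(i) $\|(\mathcal R_I-\mathcal I)E\|_2\le\theta^2\|E\|_{\rm mix}$;

(ii) $\|m_0^{-1}\sum_{k\in I}b_kb_k^\top-\mathrm I\|_2\le\theta^2$;

(iii) $\|\mathcal P_{M^*}(\mathcal R_I-\mathcal I)\mathcal P_{M^*}\|\le\theta^2$.

**Lemma A.2** (Spectral trimming). Suppose that $m_0^{-1}\sum_kz_kz_k^\top\preceq2\mathrm I$. Suppose also that there exist vectors $z_k^*$ with $\|z_k^*\|_2\le\sqrt K$ and $m_0^{-1}\sum_k(z_k-z_k^*)(z_k-z_k^*)^\top\preceq\beta^2\mathrm I$. Then the output of Trim satisfies
$$\|\tilde z_k\|_2\le2\sqrt K,\qquad m_0^{-1}\sum_k(z_k-\tilde z_k)(z_k-\tilde z_k)^\top\preceq9\beta^2\mathrm I .$$

**Lemma A.3** (Trimmed power step). Fix $M$ with $\|M^*-M\|_{\rm mix}\le\tau$. Fix $\widehat V$ with at most $r$ orthonormal columns and $\|P_{V^*}^\perp\widehat V\|_2\le3\theta$. With probability at least $1-4e^{-q}$, the matrix $B$ in (4.1) satisfies $\|B-M^*\widehat V\|_L\le23\theta\tau$. The symmetric statement holds for $A$.

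*Proof of Theorem 5.2.* Let $Y=M+\mathcal R_I(M^*-M)$. By Lemma A.1(i), $\|Y-M^*\|_2\le\theta^2\tau$, and hence $\sigma_{r+1}(Y)\le\theta^2\tau$. By Lemma C.2, the matrix $F=M^*-\widehat Y$ then has $\|F\|_2\le3\theta^2\tau$. These two steps fail with probability at most $2e^{-q}$.

Condition on an outcome where they succeed. Since $\|\widehat\Sigma^{-1}\|_2\le1/(\theta\tau)$, the last term in each of the identities
$$M^*\widehat V\widehat\Sigma^{-1}=\widehat U+F\widehat V\widehat\Sigma^{-1},\qquad M^{*\top}\widehat U\widehat\Sigma^{-1}=\widehat V+F^\top\widehat U\widehat\Sigma^{-1}$$
has norm at most $3\theta$. It follows that $\|P_{U^*}^\perp\widehat U\|_2$ and $\|P_{V^*}^\perp\widehat V\|_2$ are at most $3\theta$. By (A.2) it also follows that
$$\|M^*\widehat V\widehat\Sigma^{-1}\|_L\le2,\qquad\|M^{*\top}\widehat U\widehat\Sigma^{-1}\|_R\le2 .$$

The batch $I'$ is independent of $\widehat U$ and $\widehat V$. So by Lemma A.3, except with probability $8e^{-q}$, the matrices $W_B=B-M^*\widehat V$ and $W_A=A-M^{*\top}\widehat U$ satisfy $\|W_B\|_L,\|W_A\|_R\le23\theta\tau$. Expand
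$$M^+-M^*=H+W_B\widehat\Sigma^{-1}\widehat U^\top M^*+M^*\widehat V\widehat\Sigma^{-1}W_A^\top+W_B\widehat\Sigma^{-1}W_A^\top,$$
where $H=M^*\widehat V\widehat\Sigma^{-1}\widehat U^\top M^*-M^*$. By (A.1), the last three terms have mixed norms at most $46\theta\tau$, $46\theta\tau$ and $529\theta\tau$.

Substituting $M^*=\widehat Y+F$ gives
$$H=(\widehat U\widehat\Sigma\widehat V^\top-\widehat Y)-F+P_{\widehat U}F+FP_{\widehat V}+F\widehat V\widehat\Sigma^{-1}\widehat U^\top F .$$
Thus $\|H\|_2\le(\theta+9\theta^2+9\theta^3)\tau\le2\theta\tau$. By its definition $H$ has the form $U^*DV^{*\top}$, so (A.2) gives $\|H\|_{\rm mix}\le2\theta\tau$. The total is $623\theta\tau\le\tau/2$. If no singular value is kept, only the term $H=-M^*$ is present, and the same bound applies. ∎

### A.2 Proof of Theorem 5.3

By Weyl's inequality, $\bar M=\bar U\bar\Sigma\bar V^\top$ has rank $r$ and $\|\bar\Sigma^{-1}\|_2\le1/(99\bar\tau)$. Write
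$$\bar U=M^*\bar V\bar\Sigma^{-1}-(M^*-\bar M)\bar V\bar\Sigma^{-1}.$$
The second term has $\|\cdot\|_L$-norm at most $1/99$. The first therefore has spectral norm at most $1+1/99$, and (A.2) applies to it. Hence $\|\bar U\|_L\le2$, and likewise $\|\bar V\|_R\le2$.

Every iterate $M$ has rank at most $r$ and satisfies $\|M-\bar M\|_2\le2\bar\tau$. Indeed, the argument of $\mathrm{SVD}_r$ is within $\bar\tau$ of the rank-$r$ matrix $\bar M$, so truncation moves it by at most $\bar\tau$. In particular $\sigma_r(M)\ge97\bar\tau$.

Condition on $M=M^{(s-1)}$. Let $V$ hold its right singular vectors and put $E=M^*-M$. Then
$$\|P_{\bar U}^\perp U^*\|_2\le\bar\tau/\sigma_r^*\le1/100,\qquad\|P_{\bar V}^\perp V\|_2\le2\bar\tau/\sigma_r(M)\le2/97 .$$
Since $E=P_{U^*}E+P_{U^*}^\perp EP_V$, these bounds give $\|\mathcal P_{\bar M}^\perp E\|_F\le\|E\|_F/30$.

Next, $\|\mathcal P_{\bar M}(ab^\top)\|_F^2\le N(\|\bar U^\top a\|_2^2+\|\bar V^\top b\|_2^2)$. By (A.3),
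$$\mathbb E\big[(a^\top Eb)^2\|\bar U^\top a\|_2^2\big]=\mathbb E\big[\|E^\top a\|_2^2\|\bar U^\top a\|_2^2\big]\le8K\|E\|_F^2,$$
and the same holds for $\bar V^\top b$. The decomposition $Z_s-M^*=\mathcal P_{\bar M}(\mathcal R_{I_s''}-\mathcal I)E-\mathcal P_{\bar M}^\perp E$ is orthogonal, so
$$\mathbb E\|Z_s-M^*\|_F^2\le\Big(\frac{16KN}{m_1}+\frac1{900}\Big)\|E\|_F^2\le\frac{\|E\|_F^2}{400}.$$

Clipping is the Frobenius projection onto a spectral-norm ball that contains $M^*-\bar M$, so it does not increase the error. Applying $\mathrm{SVD}_r$ at most doubles the error. The mean squared error therefore contracts by a factor $100$ in each step. Initially it is at most $2r\bar\tau^2$. ∎

### A.3 Proof of Theorem 5.4

Call $t$ *critical* if some $\sigma_i^*$ lies in $[\epsilon_t/\Lambda,\,2\Lambda\epsilon_t]$. There are at most $r(2+2\log_2\Lambda)$ critical indices, and they depend only on $M^*$ and $\epsilon_0$. The next lemma is deterministic and is proved in Section B.4.

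**Lemma A.4** (Tangent step). Assume (5.1) and $\|M_t-M^*\|_F\le\epsilon_t$. If $M'$ is accepted, then $\|M'-M^*\|_F\le\epsilon_t/2$. If $t$ is not critical, then $M'$ is accepted.

*Proof of Theorem 5.4.* In case (a) no index is critical, and induction with Lemma A.4 proves the claim.

For (b), let $\mathcal D$ denote the batches $I_1,I_1',\dots,I_J,I_J'$, and fix a critical $t$. Say that a run *fails* if its output is more than $\epsilon_t/6$ from $M^*$ in Frobenius norm. An *ideal run* starts from $M^*+10\epsilon_t\Gamma$ in place of $M_t+10\epsilon_t\Gamma$. Let $\pi_t(\mathcal D)$ be the probability, given $\mathcal D$, that an ideal run has $\|\Gamma\|_F\le5n$ and fails.

*Ideal runs.* Suppose that $\|\Gamma\|_F\le5n$. By Lemma C.2, except with probability $e^{-q}$, the input to Descend has spectral error at most $150n\epsilon_t$. Since $\|\cdot\|_{\rm mix}\le N\|\cdot\|_2$, its mixed error is at most $\Lambda\epsilon_t$. This input is independent of $\mathcal D$, so Theorem 5.2 applies to each of the $J$ halvings in turn. If they all succeed, the final Frobenius error is at most $\sqrt{2r}\,2^{-J}\Lambda\epsilon_t\le\epsilon_t/6$. Hence $\mathbb E\pi_t\le11Je^{-q}$, and
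$$\mathbb P(\pi_t>1/10)\le110Je^{-q}.$$

*Actual runs.* Condition on $\mathcal D$ and on the whole history up to $M_t$. Suppose that $\pi_t\le1/10$ and $\|M_t-M^*\|_F\le\epsilon_t$. The actual and ideal starting points are Gaussian with the same covariance, and their relative entropy is at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. Given $\mathcal D$, the same randomized map is applied to both. Also $\mathbb P(\|\Gamma\|_F>5n)\le1/25$. So an actual run fails with conditional probability at most
$$\tfrac1{20}+\tfrac1{25}+\tfrac1{10}<\tfrac14 .$$

The $8q$ runs are conditionally independent. By Hoeffding's inequality, more than half of them succeed, except with probability $e^{-q}$. In that event every successful output qualifies for selection, and every qualifying output is within $\epsilon_t/3$ of a successful one. The returned matrix then has error at most $\epsilon_t/2$.

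Consequently, the event that $M_t$ has error at most $\epsilon_t$ while a restart at time $t$ returns error above $\epsilon_t/2$ has probability at most $111Je^{-q}$. Take a union bound over the at most $r(J+2)$ critical indices. Outside these events, induction with Lemma A.4 gives the error bound for all $t$, and restarts occur only at critical indices. ∎

### A.4 Proof of Theorem 5.5

*Correctness.* We have $m=O(JqKN)$ and $J=O(\log(2\min\{\bar\kappa,N\}))$. So (5.2) implies $pd_1d_2\ge2m$, and Lemma C.1 supplies the samples.

By (A.2), $\|M^*\|_{\rm mix}=\sigma_1^*$. By Lemmas A.1 and C.2, except with probability $3e^{-q}$, the event (5.1) holds and $\|\mathrm{LowRank}(\mathcal R_{I_0}M^*)-M^*\|_2\le3\theta^2\sigma_1^*$. Then $\sigma_1^*\le\tau_0\le3\sigma_1^*$. Condition on such $I_0$ and $\tau_0$, which are independent of the other batches.

If $\bar\kappa>N$, then $\|M^*\|_F\le\epsilon_0\le3\sqrt r\sigma_1^*$, and Theorem 5.4(b) applies.

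If $\bar\kappa\le N$, then $J$ applications of Theorem 5.2 give $\|M^*-\bar M\|_{\rm mix}\le\bar\tau\le\sigma_r^*/100$, except with probability $10Je^{-q}$. By Theorem 5.3 and Markov's inequality, $\|M_0-M^*\|_F\le\bar\tau/\Lambda=\epsilon_0$, except with probability $2r\Lambda^2100^{-q}\le e^{-q}$. Since $2\Lambda\epsilon_0<\sigma_r^*$, Theorem 5.4(a) applies.

In both cases the total failure probability is at most $CrJ^2e^{-q}\le Ce^{-q/2}$. This is at most $\delta$ when $C_0$ is large.

*Running time.* A batch involves at most $\min\{m,d\}$ distinct feature vectors on each side. For $M$ of rank $O(r)$, multiply these vectors by the factors of $M$ and then take one inner product per sample. This gives all residuals in $O(\mathsf G)$ operations. In the same way, $\mathcal R_I(M^*-M)$ or its transpose can be applied to $O(r)$ vectors in $O(\mathsf G)$ operations.

Since $n\le\min\{m,d\}$, generating $\Gamma$ and applying it to $r$ vectors costs $O(n^2r)=O(\mathsf G)$. An SVD, clipping or distance computation on factored matrices of rank $O(r)$ costs $O(nr^2)=O(\mathsf G)$. After merging repeated vectors, one round of Trim costs $O(\min\{m,d\}r^2+r^3)=O(\mathsf G)$.

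Thus LowRank costs $O(q\mathsf G)$, Trim costs $O(\log^3(2r)\mathsf G)$, and Halve costs $O(q^3\mathsf G)$. Since $J=O(q)$, Descend costs $O(q^4\mathsf G)$ and Restart costs $O(q^5\mathsf G)$. Every other step of Phases 2 and 3 costs $O(\mathsf G)$, because on the success event all iterates have rank at most $2r$. Both operation counts follow. ∎

## B Proofs of the Technical Lemmas in Section A

### B.1 Proof of Lemma A.1

We check the hypotheses of Lemma C.3. For (i), let $u=\|E\|_{\rm mix}$ and $X_k=(a_k^\top Eb_k)a_kb_k^\top/m_0$. By (3.1) and (A.3),
$$\sum_k\mathbb EX_kX_k^\top\preceq\frac N{m_0}\mathbb E\big[\|E^\top a\|_2^2aa^\top\big]\preceq\frac{2KNu^2}{m_0}\mathrm I .$$
The sum $\sum_k\mathbb EX_k^\top X_k$ has the same bound. Also,
$$(\mathbb E\max_k\|X_k\|_2^q)^{1/q}\le m_0^{1/q}\,KNu/m_0\le eKNu/m_0 .$$

For (ii) and (iii), take $u=1$ and $X_k=\phi_k\phi_k^\top/m_0$, where $\phi_k$ is $b_k$ or the vectorization of $\mathcal P_{M^*}(a_kb_k^\top)$, respectively. In both cases $\|\phi_k\|_2^2\le2KN$ and $\mathbb E\phi_k\phi_k^\top\preceq\mathrm I$. Both parameters in Lemma C.3 are therefore at most $2KN/m_0$. ∎

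### B.2 Proof of Lemma A.2

The bound on $\|\tilde z_k\|_2$ follows from convexity. For the second claim, put $\Xi_j=\exp((D_1+\dots+D_{j-1})/w)$. Fix a round $j$ and work in its basis, in which $\Xi_j$ is diagonal with entries $\xi_1\ge\xi_2\ge\dots>0$. Write $\|x\|_\Xi^2=x^\top\Xi_jx$ and $\Delta_k=z_k-z_k^{(j)}$.

*Weighted error.* Let $g=z_k-z_k^*$. We claim that $\|\Delta_k\|_\Xi\le2\|g\|_\Xi$. This is clear if $\Delta_k=0$. Otherwise let $i$ be the first coordinate removed. Then $\|(z_k)_{\le i}\|_2>2\sqrt K$, so $\|g_{\le i}\|_2\ge\sqrt K$. Therefore
$$\|g\|_\Xi\ge\sqrt{\xi_iK}\ge\|(z_k^*)_{\ge i}\|_\Xi .$$
Since $\Delta_k=g_{\ge i}+(z_k^*)_{\ge i}$, the claim follows. Squaring and averaging over $k$ gives
$$\operatorname{tr}(\Xi_jD_j)\le4\beta^2\operatorname{tr}\Xi_j .\tag{B.1}$$

*Size of one round.* Pad the vectors with zeros to length $2^h$, where $h=\lceil\log_2r\rceil$. Every final segment of coordinates is a disjoint union of at most $h+1$ dyadic intervals. Let $x_Q$ be the restriction of a vector $x$ to the interval $Q$. By Cauchy–Schwarz,
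$$\langle x,\Delta_k\rangle^2\le(h+1)\sum_{Q\text{ dyadic}}\langle x_Q,z_k\rangle^2 .$$
Each coordinate lies in $h+1$ dyadic intervals. Averaging over $k$ gives
$$x^\top D_jx\le2(h+1)\sum_Q\|x_Q\|_2^2=w\|x\|_2^2 .$$

*Potential.* Since $0\preceq D_j\preceq w\mathrm I$, we have $e^{D_j/w}\preceq\mathrm I+2D_j/w$. The Golden–Thompson inequality and (B.1) give
$$\operatorname{tr}\Xi_{j+1}\le\operatorname{tr}(\Xi_je^{D_j/w})\le(1+8\beta^2/w)\operatorname{tr}\Xi_j .$$
As $\operatorname{tr}\Xi_1\le r$, we obtain $\|\sum_{j\le R}D_j\|_2\le w\log r+8\beta^2R\le9\beta^2R$. Finally, by Jensen's inequality,
$$m_0^{-1}\sum_k(z_k-\tilde z_k)(z_k-\tilde z_k)^\top\preceq R^{-1}\sum_jD_j\preceq9\beta^2\mathrm I .\qquad∎$$

### B.3 Proof of Lemma A.3

Let $E=M^*-M$ and $S=m_0^{-1}\sum_kb_kb_k^\top$, with all sums over $I'$. By Lemma A.1(ii) and Markov's inequality, except with probability $3e^{-q}$,
$$\|S-\mathrm I\|_2\le\theta^2,\quad\sum_k\|Eb_k\|_2^q\le e^qm_0(\sqrt K\tau)^q,\quad\sum_k\mathbb E_a|a^\top Eb_k|^q\le e^qm_0(K\tau)^q .$$
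Condition on vectors $b_k$ with these properties. The $\tilde v_k$ are now fixed, because Trim sees only $\widehat V^\top b_k$. The $a_k$ remain independent copies of $a$. Since $m_0\le e^q$ and $\rho_k=a_k^\top Eb_k$,
$$\max_k\|Eb_k\|_2\le e^2\sqrt K\tau,\qquad(\mathbb E\max_k|\rho_k|^q)^{1/q}\le e^2K\tau .\tag{B.2}$$

Take $z_k=\widehat V^\top b_k$ and $z_k^*=\widehat V^\top P_{V^*}b_k$. The hypotheses of Lemma A.2 hold, since $S\preceq2\mathrm I$ and $2(3\theta)^2\le\beta^2$. Hence $\|\tilde v_k\|_2\le2\sqrt K$ and
$$m_0^{-1}\sum_k(z_k-\tilde v_k)(z_k-\tilde v_k)^\top\preceq(15\theta)^2\mathrm I,\qquad m_0^{-1}\sum_k\tilde v_k\tilde v_k^\top\preceq4\mathrm I .\tag{B.3}$$
Now decompose $B-M^*\widehat V=ED+W$, where
$$D=(S-\mathrm I)\widehat V+\frac1{m_0}\sum_kb_k(\tilde v_k-z_k)^\top,\qquad W=\sum_k(X_k-\mathbb EX_k),\qquad X_k=\frac{\rho_ka_k\tilde v_k^\top}{m_0}.$$

*Bias.* By Cauchy–Schwarz and (B.3), $\|D\|_2\le\theta^2+15\sqrt2\,\theta\le22\theta$. So (A.1) gives $\|ED\|_L\le22\theta\tau$.

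*Fluctuation.* By (B.2), (B.3) and (A.3),
$$\sum_k\mathbb EX_k^\top X_k\preceq\frac N{m_0^2}\sum_k\|Eb_k\|_2^2\,\tilde v_k\tilde v_k^\top\preceq\frac{4e^4KN\tau^2}{m_0}\mathrm I,$$
$$\sum_k\mathbb EX_kX_k^\top\preceq\frac{4K}{m_0}\mathbb E\big[(a^\top ESE^\top a)\,aa^\top\big]\preceq\frac{16K^2\tau^2}{m_0}\mathrm I,$$
$$(\mathbb E\max_k\|X_k\|_2^q)^{1/q}\le\frac{2e^2K\sqrt{KN}\,\tau}{m_0}.$$
Since $K\le N$, Lemma C.3 with $u=\tau$ gives $\mathbb E\|W\|_2^q\le(\theta^2\tau/10)^q$.

Next fix $x$ with $\|x\|_2^2\le N$, and consider the row vectors $x^\top X_k$. By the second and third bounds above, their parameters in Lemma C.3 satisfy $v\le16K^2N\tau^2/m_0$ and $\nu\le2e^2K^{3/2}N\tau/m_0$. Taking $u=\sqrt K\tau$ gives
$$\mathbb E\|W^\top x\|_2^q\le(\theta^2\sqrt K\tau/10)^q .$$
Integrate over $x$ distributed as $a$, independently of the batch. This yields $\mathbb E\|W\|_L^q\le2(\theta^2\tau/10)^q$. So $\|W\|_L\le\theta^2\tau$, except with probability $e^{-q}$. Adding the bias proves the lemma. ∎

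### B.4 Proof of Lemma A.4

Abbreviate $\epsilon=\epsilon_t$, $\mathcal R=\mathcal R_{I_0}$, $\mathcal P=\mathcal P_{M^*}$ and $\mathcal Q=\mathcal P_{M^\flat}$. By (3.1), $\|\mathcal R-\mathcal I\|\le N^2$, and $\|H\|_{I_0}\le N\|H\|_F$ for every $H$.

Let $M^\flat=U\Sigma V^\top$. Its rank is at most $r$, since $\sigma_{r+1}(M_t)\le\epsilon$. From $M^\flat=M_tP_V$ we get $\|P_{U^*}^\perp M^\flat\|_F\le\epsilon$, and hence $\|P_{U^*}^\perp U\|_2\le1/\Lambda$. Symmetrically, $\|P_{V^*}^\perp V\|_2\le1/\Lambda$. Using $\mathcal QH=P_UH+P_U^\perp HP_V$, we obtain
$$\|\mathcal P^\perp M^\flat\|_F\le\epsilon/\Lambda,\qquad\|\mathcal Q\mathcal P^\perp\|=\|\mathcal P^\perp\mathcal Q\|\le2/\Lambda .\tag{B.4}$$

*Accepted steps.* Put $H=M^*-M'$. The difference $M'-M^\flat$ lies in the range of $\mathcal Q$. So the first acceptance test and (B.4) give $\|\mathcal P^\perp H\|_F\le9\epsilon/\Lambda$. The second test and (5.1) then give
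$$\|H\|_F\le\frac{\epsilon/4+9N\epsilon/\Lambda}{\sqrt{1-\theta^2}}+\frac{9\epsilon}\Lambda\le\frac\epsilon2 .$$

*Non-critical steps.* Let $M^\circ$ be the part of $M^*$ with singular values above $2\Lambda\epsilon$, and let $k$ be its rank. Then $\|M^*-M^\circ\|_F\le\sqrt r\epsilon/\Lambda\le\epsilon/1000$. By Weyl's inequality, $M^\flat$ is a best rank-$k$ approximation of $M_t$. Consequently both $M^\circ-M^\flat$ and $E=M^*-M^\flat$ have Frobenius norm at most $3\epsilon$. With $\dagger$ denoting the pseudoinverse,
$$\mathcal Q^\perp M^\circ=P_U^\perp(M^\circ-M^\flat)(M^\circ)^\dagger(M^\circ-M^\flat)P_V^\perp .$$
Therefore $\|\mathcal Q^\perp E\|_F\le9\epsilon/(2\Lambda)+\epsilon/1000\le\epsilon/100$.

Split $E=\mathcal PE+\mathcal P^\perp E$, and split $(\mathcal I-\mathcal R)\mathcal PE$ in the same way. Then (5.1) and (B.4) give
$$\|\mathcal Q(\mathcal I-\mathcal R)E\|_F\le3\theta^2\epsilon+\frac{6N^2\epsilon}\Lambda+\frac{N^2\epsilon}\Lambda\le\frac\epsilon{100}.$$
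Since $H=\mathcal Q^\perp E+\mathcal Q(\mathcal I-\mathcal R)E$, we have $\|H\|_F\le\epsilon/50$. Thus $\|M'-M^\flat\|_F\le4\epsilon$, which is the first test. As before, this implies $\|\mathcal P^\perp H\|_F\le9\epsilon/\Lambda$. So
$$\|H\|_{I_0}\le\sqrt{1+\theta^2}\,\frac{\epsilon}{50}+\frac{9N\epsilon}{\Lambda}\le\frac\epsilon4,$$
which is the second test. ∎

## C Additional Auxiliary Lemmas

The following are standard facts, stated in the forms used above.

**Lemma C.1** (Independent samples). If $pd_1d_2\ge2m$, then $|\Omega|\ge m$ except with probability $e^{-m/4}$. On that event, $m$ independent uniform positions can be generated using only elements of $\Omega$.

*Proof.* The first claim is Chernoff's bound. Given $|\Omega|\ge m$, the first $m$ elements of $\Omega$ in random order form a uniform sample without replacement. Suppose that $s$ distinct positions have been generated so far. With probability $s/(d_1d_2)$, repeat one of them chosen uniformly. Otherwise take the next unused element. Each position generated is then uniform given the earlier ones. ∎

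**Lemma C.2** (Randomized low-rank approximation). Let $G$ be an $n_2\times r$ standard Gaussian matrix. Let $Z$ be an orthonormal basis of the range of $(YY^\top)^{3q}YG$, and put $\mathrm{LowRank}(Y)=ZZ^\top Y$. With probability at least $1-e^{-q}$,
$$\|Y-\mathrm{LowRank}(Y)\|_2\le2\sigma_{r+1}(Y).$$

*Proof.* Write $G$ in the right singular basis of $Y$. Let $G_1$ be its top $r\times r$ block and $G_2$ the rest. Theorems 9.1 and 9.2 of Halko et al. (2011) bound the error by
$$\big(1+\|G_2\|_2^2\|G_1^{-1}\|_2^2\big)^{1/(12q+2)}\sigma_{r+1}(Y).$$
Each column of $G_1^{-1}$ has norm distributed as $1/|g|$, where $g$ is standard normal. So, except with probability $(r+1)e^{-2q}\le e^{-q}$, we have $\|G_1^{-1}\|_2\le\sqrt r\,e^{2q}$ and $\|G_2\|_F\le ne^q$. Since $n\le e^{q/4}$, the prefactor is at most $e^{7/12}<2$. ∎

**Lemma C.3** (Matrix moment bound). Let $X_k$ be independent random matrices of a common size, with at most $n^2$ rows and at most $n^2$ columns. Put
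$$v=\max\Big\{\Big\|\sum_k\mathbb EX_kX_k^\top\Big\|_2,\ \Big\|\sum_k\mathbb EX_k^\top X_k\Big\|_2\Big\},\qquad\nu=(\mathbb E\max_k\|X_k\|_2^q)^{1/q}.$$
Suppose that $v\le300KNu^2/m_0$ and $\nu\le300KNu/m_0$. Then $W=\sum_k(X_k-\mathbb EX_k)$ satisfies
$$(\mathbb E\|W\|_2^q)^{1/q}\le\theta^2u/10,\qquad\mathbb P(\|W\|_2>\theta^2u)\le e^{-q}.$$

*Proof.* Theorem A.1 of Chen, Gittens and Tropp (2012) concerns independent, symmetrically distributed, self-adjoint matrices $Y_k$ of dimension $\ell\ge3$. For $q\ge\max\{2,2\log\ell\}$ it gives
$$\Big(\mathbb E\Big\|\sum_kY_k\Big\|_2^q\Big)^{1/q}\le\sqrt{eq}\,\Big\|\sum_k\mathbb EY_k^2\Big\|_2^{1/2}+2eq\,(\mathbb E\max_k\|Y_k\|_2^q)^{1/q}.$$
Symmetrize $W$ and apply this bound to the self-adjoint dilations of the summands, padded with zeros if necessary. The dimension condition follows from $e^q\ge\Lambda^4$. We obtain
$$(\mathbb E\|W\|_2^q)^{1/q}\le C(\sqrt{qv}+q\nu)\le Cu/\sqrt{C_1},$$
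which is at most $\theta^2u/10$ when $C_1$ is large. Markov's inequality gives the tail bound. ∎
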